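# Global Recovery for Plug-and-Play Priors with Bounded Receptive Field under a Relative Restricted Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for *plug-and-play priors (PnP)* and *regularization by denoising (RED)* on general nonconvex models typically require a measurement operator that is nearly isometric on the model. We remove this requirement when the model is the fixed-point set of a Lipschitz network with bounded receptive field. We compare the operator with a local operator that dominates it on small windows and satisfies the *set-restricted eigenvalue condition (S-REC)*. It suffices that, on differences of network outputs, the measurements retain a fixed fraction greater than one half of the energy retained by this local operator. We then construct a sliding-window prior with contractive residual for which PnP and RED converge linearly from every initialization to the true image, up to noise and model error. For local operators, such as block compressed sensing, inpainting and blur, S-REC alone suffices at any condition number. The result also covers ill-conditioned random operators, including variable-density Fourier sampling of sparse models. Among priors that reduce the error at every step, the factor one half and the order of the window size are optimal, and dependence on the operator is unavoidable. We work on periodic grids whose side is a multiple of the window side. Evaluating the prior may take time exponential in the window volume.

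## 1 Introduction

Consider the recovery of an image $x^*\in\mathbb R^n$ from measurements

$$y=Ax^*+e,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ may have a large null space and $e$ is noise. If $x^*$ lies near a known model set, stable recovery is possible in principle whenever $A$ keeps the points of that set apart. This is the content of S-REC [2]. The condition does not, however, say how to find the image.

PnP [3] and RED [4] search for it by alternating gradient steps with a pre-trained network. Liu, Asif, Wohlberg and Kamilov [1] proposed to take the fixed points of that network as the model, and to deduce convergence to $x^*$ from S-REC over its range. They also observed that an *artifact-removal (AR)* network adapted to $A$ outperforms a generic denoiser. As Section 2 explains, their hypotheses force $A$ to be injective. Later guarantees allow $m<n$, but rely on near-isometry or on a condition on the convex hull of the model. Near-isometry typically fails under blur or variable-density sampling.

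This paper uses a property of convolutional networks that these analyses leave aside: each output pixel depends only on nearby inputs. For Lipschitz networks with this property, we prove the following.

- **A recovery condition for arbitrary operators (Theorem 1).** We compare $A$ with a local operator $L$ that dominates it on windows. Under a *relative* S-REC with constant $1/2$, an explicit prior built from the network and $L$ makes PnP and RED converge globally, linearly and stably.
- **S-REC alone suffices for local operators (Theorem 2).** The condition number is unrestricted. The window side grows linearly with it and does not depend on the image size.
- **Ill-conditioned random operators (Theorem 3).** We give sample bounds for blur followed by Gaussian compression, for unions of subspaces, and for variable-density Fourier sampling, for sparse models. The prior needs only the blur or the density.
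- **Matching obstructions (Theorem 4).** For priors that reduce the error at every step, neither the constant $1/2$ nor the order of the window size can be improved, and the prior cannot in general be independent of the operator.

The guarantees concern the constructed prior, which plays the role of an AR operator. By the last obstruction, they cannot hold in general for the original network. Proofs are in the Supplement.

## 2 Background

**Images and locality.** Pixels form the grid $\Lambda=(\mathbb Z/N\mathbb Z)^d$ with the periodic $\ell_\infty$ distance. Each pixel has $c$ channels, so $n=cN^d$. For $S\subseteq\Lambda$, the image $x_S$ equals $x$ on $S$ and zero elsewhere. A map is *$r$-local* if its output at each pixel depends only on inputs within distance $r$. A matrix is *$r$-local* if each row is supported in a ball of radius $r$. A *window* is a cube $a+\{0,\dots,\ell-1\}^d$. Unmarked norms are Euclidean or spectral.

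**PnP and RED.** Let $g(x)=\frac12\|y-Ax\|^2$. For an operator $\mathsf D$ with residual $\mathsf R=\mathsf I-\mathsf D$, the iterations are

$$\text{PnP-PGM:}\quad x^t=\mathsf D\big(x^{t-1}-\gamma\nabla g(x^{t-1})\big),$$

$$\text{SD-RED:}\quad x^t=x^{t-1}-\gamma\big(\nabla g(x^{t-1})+\tau\mathsf R(x^{t-1})\big).$$

We write $\mathsf{Im}(\mathsf D)$ for the range of $\mathsf D$ and $\mathsf{Zer}(\mathsf R)$ for its fixed points.

**Recovery under S-REC.** A matrix $A$ satisfies S-REC over $\mathcal X$ with constant $\mu_0>0$ if $\|Au\|^2\ge\mu_0\|u\|^2$ for all $u\in\mathcal X-\mathcal X$. The analysis in [1] takes $\mathcal X=\mathsf{Im}(\mathsf D)$, with $\mathsf R$ bounded and $\alpha$-Lipschitz. In that case $x\mapsto w+\mathsf R(x)$ has a fixed point for every $w$, by Brouwer's theorem. Hence $\mathsf D$ is onto, and S-REC forces $m\ge n$. Without boundedness, Banach's theorem gives the same conclusion when $\alpha<1$. When $\alpha\ge1$, the contraction condition of [1] requires $\|A\|^2/\mu_0<3$.

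**Other related work.** Projected gradient descent recovers general models when the ratio of upper to lower restricted eigenvalues is below a small constant [5, 6]. This approach has been extended to restricted Lipschitz projections [7], diffusion priors [8] and a modified RED iteration [9], all under restricted isometry assumptions. Wolf et al. [10] treat operator-adapted MMSE denoisers, assuming injectivity on a tangent cone of the convex hull of the model. Other guarantees use particular structure, such as random generator weights [11], sparsity [12] or incoherent convolutional dictionaries [13].

Our construction borrows several known ideas. Sums over sliding patches appear in [14], and gradient-step denoisers in [15]. Our patch penalty is a smoothed quadratic envelope in the sense of Lasry and Lions [16]. Olsson et al. [17] studied stationary points of quadratic envelopes for sparsity and rank under restricted isometry. Averaging over shifted tilings is the technique of Hochbaum and Maass [18]. Writing a vector as a mean of structured vectors and comparing variances is familiar from Maurey's empirical method and from [19]. The new step is to draw patches independently across a tiling and to measure their variance in the geometry of a local majorant of $A$.

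## 3 Recovery Analysis for Local Priors

We state two assumptions, construct the prior, and then give the recovery theorem.

**Assumption 1.** *The residual $\mathsf R=\mathsf I-\mathsf D$ is $r$-local with $r\ge1$, is $\alpha$-Lipschitz, and has a zero.*

A convolutional ReLU network is local and Lipschitz whatever its weights. We do not require $\alpha$ to be small or $\mathsf{Zer}(\mathsf R)$ to be convex.

**Assumption 2 (relative S-REC).** *There are an $r$-local matrix $L$ and constants $\mu>0$, $\nu\ge0$ such that:*

*(a) $\|Av\|\le\|Lv\|$ for every $v$ supported in a window of side $\ell$;*

*(b) for all $x\in\mathbb R^n$ and $z\in\mathsf{Zer}(\mathsf R)$,*

$$\|A(x-z)\|^2+\nu\|\mathsf R(x)\|^2\ \ge\ \tfrac12\|L(x-z)\|^2+\mu\|x-z\|^2.\tag{2}$$

Throughout, $\lambda>0$ is an upper bound on $\|A\|^2$ and $\|L\|^2$, and

$$\beta:=\lambda+2\nu\alpha^2 .$$

Part (a) can be checked by eigenvalue computations of size $c\ell^d$. Part (b) follows from conditions of the usual form.

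**Proposition 1.** *Let $\mathcal X\supseteq\mathsf{Zer}(\mathsf R)$, and suppose every $x$ is within distance $\omega\|\mathsf R(x)\|$ of some point of $\mathcal X$. Suppose that, for some $\delta\in(0,1]$ and $\mu_0\in(0,\lambda]$,*

$$\|Au\|^2\ge\tfrac{1+\delta}{2}\|Lu\|^2\quad\text{and}\quad\|Lu\|^2\ge\mu_0\|u\|^2\qquad\forall u\in\mathcal X-\mathcal X.\tag{3}$$

*Then (2) holds with $\mu=\delta\mu_0/8$ and $\nu=10\omega^2\lambda/\delta$.*

The set $\mathcal X=\mathsf{Im}(\mathsf D)$ always has $\omega=1$. For a network that is onto, one can instead take $\mathcal X=\mathsf{Zer}(\mathsf R)$, provided the residual controls the distance to this set. When $L$ is a multiple of the identity, (3) is a one-sided S-REC whose constant exceeds half the largest eigenvalue of $A^{\mathsf T}A$ on a window.

**The prior.** The *border* $\partial W$ of a window $W$ consists of the pixels whose offset has a coordinate below $2r$ or at least $\ell-2r$. Let $\mathbb R^W$ denote the images supported in $W$. Define the admissible patches and a quadratic form on $\mathbb R^W$ by

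$$\mathcal P_W=\{v\in\mathbb R^W:\ \mathsf R(v)_i=0\text{ whenever the radius-}r\text{ ball at }i\text{ lies in }W\},$$

$$q_W(v)=\|Lv\|^2+\beta\|v_{\partial W}\|^2 .$$

Let $f_W$ be the closed convex envelope of the function equal to $q_W$ on $\mathcal P_W$ and $+\infty$ elsewhere. Put $V_W=f_W-q_W$. Up to lower semicontinuous closure, $V_W(p)$ is the least variance $\mathbb E\,q_W(Z-p)$ of a random admissible patch $Z$ with mean $p$. Finally, set

$$\varphi_W(v)=\tfrac12\min_{p\in\mathbb R^W}\big\{V_W(p)+q_W(v-p)+10\beta\|v-p\|^2\big\},\tag{4}$$

$$h(x)=\ell^{-d}\sum_W\varphi_W(x_W),\qquad \widehat{\mathsf D}=\mathsf I-\eta\nabla h,\tag{5}$$

where the sum runs over all $N^d$ window positions.

The prior depends on $A$ only through $L$ and scalar parameters. It commutes with translations whenever $\mathsf R$ and $L^{\mathsf T}L$ do. One evaluation solves $N^d$ independent strongly convex problems, each of dimension $c\ell^d$. No projection onto the global model is needed.

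**Theorem 1.** *Let Assumptions 1–2 hold for a divisor $\ell$ of $N$ with*

$$\ell\ge32\,d\,r\,\beta/\mu,\tag{6}$$

*and let $0<\eta\le1/(32\beta)$. Then the following hold for every $y$ and every $z\in\mathsf{Zer}(\mathsf R)$.*

*(i) The operator $\widehat{\mathsf D}$ is $\ell$-local and fixes $z$. Its residual is Lipschitz with constant $27\beta\eta<1$.*

*(ii) Run PnP-PGM or SD-RED with prior $\widehat{\mathsf D}$, $\gamma=1/(2\lambda)$ and $\tau=1/\gamma$, from any $x^0\in\mathbb R^n$. With $\theta=1-\eta\mu/2$,*

$$\|x^t-z\|^2\le\theta\|x^{t-1}-z\|^2+\gamma\|y-Az\|^2\le\theta^t\|x^0-z\|^2+\frac{\|y-Az\|^2}{\eta\lambda\mu}.\tag{7}$$

*(iii) Every stationary point $x$ of $g+h/4$ satisfies $\|x-z\|^2\le8\|y-Az\|^2/\mu$.*

If $e=0$ and $x^*\in\mathsf{Zer}(\mathsf R)$, both algorithms converge linearly to $x^*$, which is therefore their common and unique fixed point. For general $x^*$ and $e$, taking $\eta=1/(32\beta)$ gives, for every $z\in\mathsf{Zer}(\mathsf R)$,

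$$\limsup_{t\to\infty}\|x^t-x^*\|\le\|x^*-z\|+\sqrt{\frac{32\beta}{\lambda\mu}}\,\big(\|A(x^*-z)\|+\|e\|\big).$$

The only error terms are model error and noise.

## 4 Measurement Models and Optimality

### 4.1 Local operators

Inpainting, finitely supported blur with subsampling, and the patchwise random projections used in [1] are local. For these operators we can take $L=A$.

**Theorem 2.** *Let Assumption 1 hold. Let $A$ be $r$-local and satisfy S-REC over $\mathsf{Im}(\mathsf D)$ with constant $\mu_0\le\lambda=\|A\|^2$. Put $K=(1+20\alpha^2)\lambda/\mu_0$. For every divisor $\ell\ge256\,d\,r\,K$ of $N$, Theorem 1 applies with $L=A$, $\mu=\mu_0/8$ and $\nu=10\lambda$. For $\eta=1/(32\beta)$, it gives*

$$\|x^t-z\|^2\le\Big(1-\frac1{512K}\Big)^t\|x^0-z\|^2+\frac{256(1+20\alpha^2)}{\mu_0}\|y-Az\|^2 .$$

*Conversely, drop S-REC and suppose that a noiseless PnP-PGM step with $\mathsf D$ itself contracts the error by a fixed factor below one, for all starting points and all targets in $\mathsf{Zer}(\mathsf R)$. Then Assumption 2 holds with $L=A$.*

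The first part is the type of guarantee sought in [1]. It needs no relation between $\alpha$, $\lambda$ and $\mu_0$.

### 4.2 Random operators with a local mean

The next operators are nonlocal and can be far from isometric on the model. Below, $C$ is an absolute constant and $\hat u(\xi)=\sum_j u_je^{-2\pi\mathrm i\langle\xi,j\rangle/N}$.

**Theorem 3.** *Let Assumption 1 hold. Let $B\in\mathbb R^{n\times n}$ be $r$-local and satisfy S-REC over $\mathsf{Im}(\mathsf D)$ with constant $\mu_0=\|B\|^2/\kappa$, where $\kappa\ge1$. Let $m\le n$, and let $\ell\ge512\,d\,r(1+40\alpha^2)\lambda/\mu_0$ divide $N$. Consider either of the following settings.*

*(a) Blur and Gaussian compression. Here $A=\Phi B$, where $\Phi\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries, and $\lambda=9\|B\|^2n/m$. The set $\mathsf{Im}(\mathsf D)$ lies in a union of $J$ subspaces of dimension at most $k$, and*

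$$m\ge C(k+\log J+c\ell^d+\log n).$$

*(b) Variable-density Fourier sampling. Here $c=1$ and $B$ is convolution with a unit-norm filter $\psi$. Frequencies $\xi_1,\dots,\xi_m$ are drawn independently with probabilities $|\hat\psi(\xi)|^2/n$. The vector $Au$ lists the real and imaginary parts of $\hat u(\xi_j)/\sqrt m$, and $\lambda=6\|B\|^2+2(n/m)\log_2n$. For some $s\ge\ell^d$, every $u\in\mathsf{Im}(\mathsf D)-\mathsf{Im}(\mathsf D)$ satisfies $\|u\|_1\le\sqrt s\|u\|$, and*

$$m\ge C\kappa^2s\log(en)\log^4(2s\kappa).$$

*Then, with probability at least $1-3/n$, Theorem 1 applies with $\mu=\mu_0/16$ and $\nu=20\lambda$, for a prior that does not depend on the random draw.*

**Example.** The following convolutional ReLU network shows that these hypotheses are compatible with $m\ll n$. Take $c=1$, $N>2r$, and

$$\mathsf D(x)_i=\Big(x_i-\max\big\{0,\max_{0<\operatorname{dist}(i,j)\le r}x_j\big\}\Big)_+ .$$

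Its range and its fixed-point set both consist of the nonnegative images whose nonzero pixels are more than $r$ apart. A ball of radius $r$ contains at most $2^d$ such pixels, so the Jacobian of $\mathsf R$ has norm at most $1+2^{d/2}$.

A difference of two outputs has at most two nonzeros in any block of side $r+1$. One Gaussian matrix with $O(d\log(r+1))$ rows, reused on every block, therefore gives an operator covered by Theorem 2.

Now let $\psi\ge0$ be a unit-norm filter of radius at most $r/4$, and let $\vartheta<1$ be its largest correlation with a nonzero translate. After filtering, the spikes of a difference overlap only in pairs, so $B$ satisfies S-REC with $\mu_0=1-\vartheta$. Its restricted condition number is at least $1/(1-\vartheta)$, which is arbitrarily large for wide smooth filters. For a fixed filter, $N$ a large power of two and $r^d\asymp\log^6n$, Theorem 3(b) applies with $s=2n/(r+1)^d$, $m=O(n/\log n)$ and polylogarithmic $\ell$.

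### 4.3 Lower bounds

Call an operator *error-reducing* for $A$ if, for some $\gamma,\tau>0$, one of the two algorithms run with that operator satisfies

$$\|x^1-z\|<\|x^0-z\|\qquad\text{whenever }z\in\mathsf{Zer}(\mathsf R),\ y=Az,\ x^0\ne z .$$

The operator may be discontinuous and may depend on all of $A$. Theorem 1 produces an error-reducing operator.

**Theorem 4.**

*(a) The constant $1/2$ is optimal. Let $\varepsilon\in(0,1/2)$ and let $N$ be even. There are a pointwise $1$-Lipschitz $\mathsf R$, with $c$ depending only on $\varepsilon$, and a matrix $A$ with $\|A\|^2\le2$, with the following properties. Assumption 2 holds with $1/2$ replaced by $1/2-\varepsilon$, for $L=I$, $\mu=\varepsilon/2$, $\nu=18/\varepsilon$ and every $\ell\le N/2$. No $\rho$-local operator with $\rho<N/2$ is error-reducing.*

*(b) The window size is optimal in order. Let $T\ge2$ and let $2rT$ divide $N$. There are an $r$-local $\mathsf R$, with $c=6$ and $\alpha=\sqrt2$, and a pointwise $A$ of norm one, satisfying Assumption 2 with $L=A$, $\nu=1/2$ and $\mu=1/(100T)$. No $\rho$-local operator with $\rho<r(T-1)/2$ is error-reducing.*

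*(c) The prior must depend on the operator. There are a pointwise ReLU network $\mathsf D$ and three pointwise orthogonal projections, each satisfying S-REC over $\mathsf{Im}(\mathsf D)$ with constant $1/6$, such that no operator is error-reducing for all three.*

In part (b), condition (6) reads $\ell\ge9600\,d\,rT$, so the two bounds match for fixed $d$.

Theorem 2 and part (c) separate AR operators from generic denoisers. For local measurements, S-REC guarantees an error-reducing prior adapted to $A$, but not one that is independent of $A$. Theorem 1 shows that a local majorant of $A$ is all the adaptation needed.

## 5 Conclusion and Future Work

For fixed points of a Lipschitz local network, near-isometry can be replaced by a comparison between the measurement operator and a local majorant. Under this condition, one explicit patch regularizer has only accurate stationary points, and it makes both PnP and RED converge globally.

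Several limitations remain. The convex envelope in (4) can have complexity exponential in $\ell^d$, and we do not show that training finds this prior. The constants are not optimized, and we report no experiments. We have not verified Assumption 2 for deterministic radial masks or for the trained networks of [1]. The lower bounds exclude a decrease of the error at every step, but leave open the possibility of non-monotone convergence.

---

# Supplementary Material

Sections A–D contain the proofs. Section E states the standard results that they use.

## A Proof of Theorem 1

Since $\ell$ divides $N$, the window positions split into $\ell^d$ tilings of $\Lambda$. The function $h$ is the average of $\sum_{W\in\mathcal W}\varphi_W(x_W)$ over these tilings $\mathcal W$. For a fixed tiling, put

$$\Gamma=\bigcup_{W\in\mathcal W}\partial W,\qquad \mathcal Q(u)=\|Au\|^2+\beta\|u_\Gamma\|^2 .$$

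We use two geometric facts. A ball of radius $r$ that meets two tiles lies in $\Gamma$. A given pixel belongs to $\Gamma$ for at most a fraction $4dr/\ell$ of the tilings.

Fix $z\in\mathsf{Zer}(\mathsf R)$. By locality, $z_W\in\mathcal P_W$ for every $W$. Applying (2) to any $x\neq z$ shows that $\mu\le\lambda+\nu\alpha^2\le\beta$.

### A.1 The patch penalty

Let $Q_W$ be the matrix of $q_W$ on $\mathbb R^W$, and put $M_W=Q_W+10\beta I$. Since $\|Q_W\|\le\lambda+\beta\le2\beta$, we have $10\beta I\preceq M_W\preceq12\beta I$.

**Lemma 1.** *The minimizer $p=p(v)$ in (4) is unique, and $\nabla\varphi_W(v)=M_W(v-p)$. This gradient is $27\beta$-Lipschitz and vanishes on $\mathcal P_W$. Moreover,*

$$\langle\nabla\varphi_W(v),p-z_W\rangle\ge\tfrac12\big[V_W(p)-q_W(p-z_W)\big].\tag{8}$$

*Proof.* We drop the subscript $W$. The expression minimized in (4) equals

$$f(p)+10\beta\|p\|^2-2\langle Mv,p\rangle+\langle v,Mv\rangle .$$

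The function $f$ is proper, closed and convex. Hence $p(v)=\operatorname{prox}_{f/(20\beta)}\big(Mv/(10\beta)\big)$, which is $\frac65$-Lipschitz in $v$. Differentiating the Moreau envelope gives $\nabla\varphi(v)=M(v-p)$. Its Lipschitz constant is at most $12\beta\cdot\frac{11}5<27\beta$.

Since $q$ is closed and convex, $f\ge q$, with equality on $\mathcal P$. Thus $V\ge0$ and $V=0$ on $\mathcal P$. It follows that $p(v)=v$ for $v\in\mathcal P$.

The optimality condition for $p$ is $2\nabla\varphi(v)+2Qp\in\partial f(p)$. Therefore

$$q(z_W)=f(z_W)\ge V(p)+q(p)+2\langle\nabla\varphi(v)+Qp,\ z_W-p\rangle .$$

The identity $q(z_W)-q(p)-2\langle Qp,z_W-p\rangle=q(z_W-p)$ now gives (8). ∎

Part (i) of the theorem follows, since $\nabla h$ is an average of maps that act separately on disjoint windows.

### A.2 Assembling patches

**Lemma 2.** *Choose any $v^W\in\mathcal P_W$ for each $W\in\mathcal W$. Put $x=\sum_Wv^W$ and $u=x-z$. Then*

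$$\mathcal Q(u)\ge\tfrac12\sum_{W\in\mathcal W}q_W(u_W)+\mu\|u\|^2.\tag{9}$$

*Proof.* If the radius-$r$ ball at $i$ lies in one tile, then $\mathsf R(x)_i=0$. Otherwise the ball lies in $\Gamma$, and $\mathsf R(x)_i=\mathsf R(z+u_\Gamma)_i-\mathsf R(z)_i$. Hence

$$\|\mathsf R(x)\|\le\alpha\|u_\Gamma\|.$$

A row of $L$ supported in one tile contributes equally to $\sum_W\|Lu_W\|^2$ and to $\|Lu\|^2$. Every other row is supported in $\Gamma$, so it takes the same value on $u_W$ as on $u_{\partial W}$. Hence

$$\sum_W\|Lu_W\|^2\le\|Lu\|^2+\sum_W\|Lu_{\partial W}\|^2\le\|Lu\|^2+\lambda\|u_\Gamma\|^2 .$$

Insert both bounds in (2) and use $\nu\alpha^2+\lambda/2=\beta/2$. This gives

$$\|Au\|^2+\tfrac\beta2\|u_\Gamma\|^2\ge\tfrac12\sum_W\|Lu_W\|^2+\mu\|u\|^2 .$$

Adding $\frac\beta2\|u_\Gamma\|^2$ to both sides proves (9). ∎

The next lemma passes from admissible patches to arbitrary ones. It is where the constant $1/2$ is needed.

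**Lemma 3.** *For every $p\in\mathbb R^n$,*

$$\tfrac12\sum_{W\in\mathcal W}\big[V_W(p_W)-q_W(p_W-z_W)\big]\ge\mu\|p-z\|^2-\mathcal Q(p-z).\tag{10}$$

*Proof.* First suppose each $p_W$ is the mean of a finitely supported random patch $Z^W\in\mathcal P_W$. Take these patches independent. Put $Z=\sum_WZ^W$ and $\sigma_W=\mathbb E\,q_W(Z^W-p_W)$.

Independence removes all cross terms between tiles, even though $A$ need not be local. Assumption 2(a) gives $\mathcal Q\le q_W$ on $\mathbb R^W$. Therefore

$$\mathbb E\,\mathcal Q(Z-z)=\mathcal Q(p-z)+\sum_W\mathbb E\,\mathcal Q(Z^W-p_W)\le\mathcal Q(p-z)+\sum_W\sigma_W .$$

On the other hand, Lemma 2 and Jensen's inequality give

$$\mathbb E\,\mathcal Q(Z-z)\ge\tfrac12\sum_W\big[\sigma_W+q_W(p_W-z_W)\big]+\mu\|p-z\|^2 .$$

Comparing the two bounds yields (10) with $\sigma_W$ in place of $V_W(p_W)$.

For general $p$, we may assume that every $V_W(p_W)$ is finite. By Fact 1, there are finitely supported distributions on $\mathcal P_W$ whose means tend to $p_W$ and whose expected values of $q_W$ tend to $f_W(p_W)$. Their variances tend to $V_W(p_W)$. The other terms are continuous in the means, so (10) follows in the limit. ∎

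**Lemma 4.** *For every $x\in\mathbb R^n$, with $u=x-z$,*

$$\langle\nabla h(x),u\rangle\ge\frac\mu4\|u\|^2-2\|Au\|^2+\frac{\|\nabla h(x)\|^2}{24\beta}.\tag{11}$$

*Proof.* Fix a tiling. Let $p$ be assembled from the minimizers $p(x_W)$, let $w=x-p$, and let $M$ be block diagonal with blocks $M_W$. The gradient contributed by this tiling is $Mw$. Summing (8) over the tiles and applying (10),

$$\langle Mw,u-w\rangle\ge\mu\|u-w\|^2-\mathcal Q(u-w).$$

We have $\|u-w\|^2\ge\frac12\|u\|^2-\|w\|^2$ and $\mathcal Q(u-w)\le2\mathcal Q(u)+4\beta\|w\|^2$. Since $\mu\le\beta$,

$$\langle Mw,u\rangle\ge\frac\mu2\|u\|^2-2\mathcal Q(u)+\langle Mw,w\rangle-5\beta\|w\|^2 .$$

The spectral bounds on $M$ give

$$\langle Mw,w\rangle-5\beta\|w\|^2\ge\tfrac12\langle Mw,w\rangle\ge\frac{\|Mw\|^2}{24\beta}.$$

Now average over the tilings. The average of $Mw$ is $\nabla h(x)$, and the average of $\|Mw\|^2$ is at least $\|\nabla h(x)\|^2$. By (6), the average of $2\beta\|u_\Gamma\|^2$ is at most $(8dr\beta/\ell)\|u\|^2\le\frac\mu4\|u\|^2$. This proves (11). ∎

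### A.3 Convergence and stationary points

Let $x$ be the current iterate. Put

$$u=x-z,\qquad e'=y-Az,\qquad a=Au-e',\qquad v=u-\gamma A^{\mathsf T}a .$$

We have $2\langle Au,a\rangle=\|Au\|^2+\|a\|^2-\|e'\|^2$ and $\gamma^2\|A^{\mathsf T}a\|^2\le\frac\gamma2\|a\|^2$. Hence

$$\|v\|^2\le\|u\|^2-\gamma\|Au\|^2-\tfrac\gamma2\|a\|^2+\gamma\|e'\|^2.\tag{12}$$

Note also that $\theta\ge\frac12$, $4\eta\le\gamma/4$ and $2\eta\le1/(12\beta)$.

**PnP-PGM.** The next error is $v-\eta\nabla h(z+v)$. By Lemma 4 at the point $z+v$, its squared norm is at most

$$\theta\|v\|^2+4\eta\|Av\|^2\le\theta\big(\|v\|^2+\tfrac\gamma2\|Av\|^2\big).$$

Since $\|Av\|^2\le2\|Au\|^2+\frac12\|a\|^2$, inequality (12) bounds this by $\theta(\|u\|^2+\gamma\|e'\|^2)$.

**SD-RED.** The next error is $v-\eta\zeta$, where $\zeta=\nabla h(x)$. We have

$$2\eta\langle\zeta,\gamma A^{\mathsf T}a\rangle\le\eta^2\|\zeta\|^2+\tfrac\gamma2\|a\|^2 .$$

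Combining this with (11) and (12),

$$\|v-\eta\zeta\|^2\le\theta\|u\|^2+\gamma\|e'\|^2+(4\eta-\gamma)\|Au\|^2+\eta\Big(2\eta-\frac1{12\beta}\Big)\|\zeta\|^2 .$$

The last two terms are nonpositive.

Both algorithms thus satisfy the first inequality in (7). The second follows by summing a geometric series, since $\gamma/(1-\theta)=1/(\eta\lambda\mu)$.

**Stationary points.** Suppose $\nabla g(x)+\frac14\nabla h(x)=0$. Take the inner product with $u$ and apply (11):

$$0\ge\tfrac12\|Au\|^2-\langle e',Au\rangle+\tfrac\mu{16}\|u\|^2\ge-\tfrac12\|e'\|^2+\tfrac\mu{16}\|u\|^2 .$$

This proves (iii). ∎

## B Proofs of Proposition 1 and Theorem 2

**Proposition 1.** Write $u=x-z=u'+w$, with $u'\in\mathcal X-\mathcal X$ and $\|w\|\le\omega\|\mathsf R(x)\|$. For $t=\delta/6$, Young's inequality gives

$$\|Au\|^2\ge(1-t)\|Au'\|^2-\tfrac\lambda t\|w\|^2,\qquad\|Lu\|^2\le(1+t)\|Lu'\|^2+(1+\tfrac1t)\lambda\|w\|^2 .$$

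We have $(1-t)(1+\delta)-(1+t)\ge\delta-3t=\delta/2$. By (3),

$$\|Au\|^2-\tfrac12\|Lu\|^2\ge\frac{\delta\mu_0}4\|u'\|^2-\Big(\frac9\delta+\frac12\Big)\lambda\|w\|^2\ge\frac{\delta\mu_0}8\|u\|^2-\frac{10\lambda}\delta\|w\|^2 .$$

The last step uses $\|u'\|^2\ge\frac12\|u\|^2-\|w\|^2$ and $\delta\mu_0\le\lambda$. ∎

**Theorem 2.** With $L=A$, Assumption 2(a) is trivial, and (3) holds with $\delta=1$. Proposition 1 with $\mathcal X=\mathsf{Im}(\mathsf D)$ gives $\mu=\mu_0/8$ and $\nu=10\lambda$. Thus $\beta=(1+20\alpha^2)\lambda$, and the stated bounds follow from (6) and (7).

For the converse, let $\theta_0<1$ be the contraction factor and put $b=(1+\alpha)\gamma\sqrt\lambda$. One step from $x$ gives

$$(1-\theta_0)\|x-z\|\le\|x-\mathsf D(x-\gamma\nabla g(x))\|\le\|\mathsf R(x)\|+b\|A(x-z)\| .$$

Squaring yields (2) with $L=A$, $\nu=1/(2b^2)$ and $\mu=(1-\theta_0)^2/(4b^2)$. ∎

## C Proof of Theorem 3

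Let $L$ be obtained by stacking $\sqrt{21/20}\,B$ and $\sqrt{\mu_0/20}\,I$. It is $r$-local and deterministic, and $\|L\|^2\le\frac{11}{10}\|B\|^2\le\lambda$. Suppose that $\|A\|^2\le\lambda$ and that

$$\big|\|Au\|^2-\|Bu\|^2\big|\le\tfrac1{20}\big(\|Bu\|^2+\mu_0\|u\|^2\big)\tag{13}$$

for all $u$ supported in a window and all $u\in\mathsf{Im}(\mathsf D)-\mathsf{Im}(\mathsf D)$.

For the first class of vectors, (13) gives Assumption 2(a). For the second, (13) and S-REC give

$$\|Au\|^2\ge\tfrac9{10}\|Bu\|^2,\qquad\mu_0\|u\|^2\le\|Lu\|^2\le\tfrac{11}{10}\|Bu\|^2 .$$

Since $9/11\ge3/4$, condition (3) holds with $\delta=1/2$. Proposition 1 gives $\mu=\mu_0/16$ and $\nu=20\lambda$, and the hypothesis on $\ell$ is then exactly (6). It remains to prove (13) and the norm bound.

**(a)** The relevant vectors $Bu$ lie in at most $J^2+n$ subspaces, each of dimension at most $\max\{2k,c\ell^d\}$. By Fact 2 and a union bound, $\Phi$ preserves squared norms on all of them within a factor $1\pm\frac1{20}$, with probability at least $1-1/n$. Fact 2 also gives $\|\Phi\|\le2+\sqrt{n/m}\le3\sqrt{n/m}$, except with probability $e^{-m/2}\le1/n$.

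**(b)** By Parseval's identity, $\mathbb E|\hat u(\xi_j)|^2=\|Bu\|^2$ and $\|B\|\ge1$. Apply Fact 3 to the set of real unit vectors with $\|u\|_1\le\sqrt s$. After normalization, this set contains both classes of vectors, because $s\ge\ell^d$. Choose $\epsilon$ to be a small absolute multiple of $1/\kappa$. The deviation is then at most $\mu_0/20$, with probability at least $1-2/n$.

The multiplicity of each frequency is binomial with mean at most $m\|B\|^2/n$. A binomial variable $X$ satisfies $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$. Take $t=\lambda m/n\ge2\log_2n$. With probability at least $1-1/n$, all multiplicities are at most $t$. Parseval's identity then gives $\|A\|^2\le tn/m=\lambda$. ∎

## D Proof of Theorem 4

All three parts rest on the same obstruction.

**Lemma 5.** *Let $(A,X,Z)$ be a finitely supported random triple with $Z\in\mathsf{Zer}(\mathsf R)$, $X\ne Z$ and $AX=AZ$. Suppose that, for every pixel $i$, the vector $X_i-Z_i$ has mean zero given the values of $X$ within distance $\rho$ of $i$. Then no $\rho$-local operator is error-reducing for all values of $A$.*

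*Proof.* Let $\mathsf R'$ be the residual of such an operator. With $y=AZ$, we have $\nabla g(X)=0$. A step of either algorithm therefore moves $X$ by a positive multiple of $-\mathsf R'(X)$. Reducing the error requires $\langle\mathsf R'(X),X-Z\rangle>0$. However, conditioning pixel by pixel shows that this inner product has mean zero. ∎

### D.1 The constant one half

Fix an integer $k\ge4/\varepsilon$. A pixel is a pair $(a,U)\in\mathbb R^k\times\mathbb R^{k\times k}$. Let

$$S=\{(2e_s,\ e_se_t^{\mathsf T}):1\le s,t\le k\},$$

and let $\mathsf R(x)_i$ be $\operatorname{dist}(x_i,S)$ times a fixed unit vector. Then $\mathsf R$ is $1$-Lipschitz, and $\|\mathsf R(x)\|=\operatorname{dist}(x,\mathsf{Zer}(\mathsf R))$.

Pair each pixel $i$ with $i'=i+(N/2,0,\dots,0)$. Put $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/k$. The operator $A$ returns $a_i$ for every pixel, and $\Pi(U_i-U_{i'}^{\mathsf T})\Pi$ once for every pair. Then $\|A\|^2\le2$. A window of side at most $N/2$ contains no pair, so Assumption 2(a) holds with $L=I$.

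Consider a difference $u$ of two zeros of $\mathsf R$, restricted to one pair. If its $a$-part is nonzero, that part is measured and has squared norm at least $8$, while the $U$-part has squared norm at most $4$. So $\|Au\|^2\ge\frac23\|u\|^2$.

Otherwise the $U$-parts are $e_sv^{\mathsf T}$ and $e_tw^{\mathsf T}$, where each of $v,w$ is a difference of two basis vectors. Then $\|u\|^2=\|v\|^2+\|w\|^2$ and $2w_sv_t\le w_s^2+v_t^2\le\frac12\|u\|^2$. Hence

$$\|Au\|^2=(1-\tfrac1k)\|u\|^2-2w_sv_t\ge(\tfrac12-\tfrac1k)\|u\|^2 .$$

Summing over the pairs gives S-REC over $\mathsf{Zer}(\mathsf R)$ with constant $\frac12-\frac1k$.

For arbitrary $x$, comparison with a nearest zero gives

$$\sqrt{\tfrac12-\tfrac1k}\,\|x-z\|\le\|A(x-z)\|+3\|\mathsf R(x)\| .$$

Square this inequality and apply Young's inequality with parameter $\varepsilon/2$:

$$\|A(x-z)\|^2+\frac{18}\varepsilon\|\mathsf R(x)\|^2\ge\frac{1/2-1/k}{1+\varepsilon/2}\|x-z\|^2\ge\Big(\frac12-\frac\varepsilon2\Big)\|x-z\|^2 .$$

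This is the required form of (2).

Finally, draw independent uniform labels $s_i\in\{1,\dots,k\}$, and put

$$Z_i=(2e_{s_i},\ e_{s_i}e_{s_{i'}}^{\mathsf T}),\qquad X_i=(2e_{s_i},\ e_{s_i}\mathbf 1^{\mathsf T}/k).$$

All matrix measurements of both images vanish, so $AX=AZ$. For $\rho<N/2$, the values of $X$ within distance $\rho$ of $i$ determine $s_i$ and are independent of $s_{i'}$. The conditional mean of $Z_i$ is therefore $X_i$, and Lemma 5 applies. ∎

### D.2 The window size

A *symbol* is a vector $(t,v,b)\in\mathbb Z^6$. It consists of a counter $t\in\{1,\dots,T\}$, bits $b\in\{\pm1\}^3$, and

$$v=(b_1b_2,\ b_2b_3)\ \text{ if }t=1,\qquad v=(b_1b_2b_3,\ 0)\ \text{ if }t=T,\qquad v=0\ \text{ otherwise}.$$

Let $E$ be the set of ordered pairs of symbols in which either the counter increases by one and the bits agree, or the counter passes from $T$ to $1$. Write $i^+=i+(r,0,\dots,0)$. Let $\mathsf R(x)_i$ be a fixed unit vector times

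$$\varrho_i=\operatorname{dist}\big((x_i,x_{i^+}),E\big).$$

This map is $r$-local and $\sqrt2$-Lipschitz. Let $A$ retain $(t,v)$ at every pixel.

A zero $z$ of $\mathsf R$ partitions the grid into *segments* of $T$ pixels, along which the counter runs from $1$ to $T$ and the bits are constant. The values of $v$ at the two ends of a segment together determine its bits.

Let $u=x-z$, fix a segment $I$ of $z$, and put

$$\Delta=\sum_{i\in I}\big(\|(Au)_i\|^2+\varrho_i^2\big).$$

For $i\in I$, let $(\sigma_i,\sigma_i')\in E$ be nearest to $(x_i,x_{i^+})$.

Suppose first that $\Delta<1/2$. The measured parts of $\sigma_i$ and $z_i$ differ by at most $\varrho_i+\|(Au)_i\|\le\sqrt{2\Delta}<1$. Being integer vectors, they agree. In the same way, $\sigma_i'=\sigma_{i^+}$ for consecutive pixels of $I$. So the bits of $\sigma_i$ are constant on $I$, and the two ends force them to equal those of $z$. Hence $\sigma_i=z_i$ on $I$, and $\|u_I\|^2\le\Delta$.

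Suppose instead that $\Delta\ge1/2$. Two bit vectors have squared distance at most $12$, so

$$\|u_I\|^2\le\sum_{i\in I}\big(\|(Au)_i\|^2+2\varrho_i^2+24\big)\le2\Delta+24T\le50T\Delta .$$

Summing over the segments gives $\|u\|^2\le50T(\|Au\|^2+\|\mathsf R(x)\|^2)$. This is (2) with the stated constants.

For the lower bound, fix the counters and give each segment independent uniform bits. Call the resulting zero $Z$, and obtain $X$ by setting the three bit channels to zero. Then $AX=AZ$.

The two ends of a segment are at distance $r(T-1)$, so a ball of radius $\rho<r(T-1)/2$ contains at most one of them. Each single bit is independent of $(b_1b_2,b_2b_3)$, and is also independent of $b_1b_2b_3$. Its conditional mean is therefore zero, and Lemma 5 applies. ∎

### D.3 Dependence on the operator

Take $c=3$. At each pixel, let $\mathsf D$ map $a\in\mathbb R^3$ to the vector with entries

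$$\big(a_j-\max\{0,\max_{k\ne j}a_k\}\big)_+ .$$

The range and the fixed-point set both consist of the images whose pixels are nonnegative multiples of basis vectors.

Let $A_j$ project every pixel onto the orthogonal complement of $e_j-\mathbf 1/3$. The normalized kernel vector has squared entries $\frac46,\frac16,\frac16$. So $A_j$ removes at most $5/6$ of the squared norm of a vector with at most two nonzero entries. This proves S-REC with constant $1/6$.

Choose $j$ uniformly from $\{1,2,3\}$. Put $A=A_j$, and set $Z_i=e_j$ and $X_i=\mathbf 1/3$ at every pixel. Then $AX=AZ$, the image $X$ is deterministic, and $\mathbb EZ=X$. Lemma 5 applies for every $\rho$. ∎

## E Background Material

**Fact 1** (see [20]). Let $F:\mathbb R^k\to[0,+\infty]$ be finite somewhere. Its convex envelope at $p$ is the infimum of $\mathbb EF(Z)$ over finitely supported $Z$ with mean $p$. Its closed convex envelope is the lower semicontinuous hull of that function. For a proper closed convex $f$, the map $\operatorname{prox}_f$ is nonexpansive, and $v\mapsto\min_p\{f(p)+\frac12\|v-p\|^2\}$ has gradient $v-\operatorname{prox}_f(v)$.

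**Fact 2** ([21, Theorem II.13]). Let $G$ be an $m\times k$ standard Gaussian matrix and let $t>0$. With probability at least $1-e^{-t^2/2}$, its largest singular value is at most $\sqrt m+\sqrt k+t$. If $k\le m$, then with the same probability its smallest singular value is at least $\sqrt m-\sqrt k-t$.

**Fact 3** (a weakened form of [22, Theorem 1.1]). There are absolute constants $\epsilon_0,C_0,C_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^n$ with $\|X\|_\infty\le1$. Let $s\ge1$, $\mathcal T\subseteq\{u:\|u\|_1\le\sqrt s\}$ and $0<\epsilon<\epsilon_0$. If $m\ge C_0\epsilon^{-2}s\log(en)\log^4(s/\epsilon)$, then with probability at least $1-2e^{-\epsilon^2m/s}$,

$$\sup_{u\in\mathcal T}\Big|\frac1m\sum_{j=1}^m|\langle u,X_j\rangle|^2-\mathbb E|\langle u,X\rangle|^2\Big|\le C_1\epsilon\Big(1+\sup_{u\in\mathcal T}\mathbb E|\langle u,X\rangle|^2\Big).$$

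## References

[1] J. Liu, M. S. Asif, B. Wohlberg, and U. S. Kamilov, "Recovery analysis for plug-and-play priors using the restricted eigenvalue condition," *NeurIPS*, 2021.

[2] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," *ICML*, 2017.

[3] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[4] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[5] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, 2011.

[6] V. Shah and C. Hegde, "Solving linear inverse problems using GAN priors: An algorithm with provable guarantees," *ICASSP*, 2018.

[7] Y. Traonmilin, J.-F. Aujol, and A. Guennec, "Towards optimal algorithms for the recovery of low-dimensional models with linear rates," arXiv:2410.06607.

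[8] O. Leong and Y. Traonmilin, "A recovery theory for diffusion priors: Deterministic analysis of the implicit prior algorithm," arXiv:2509.20511.

[9] Y. Traonmilin and J.-F. Aujol, "A note on the convergence of RED algorithms under minimal hypotheses and open questions," arXiv:2603.01957.

[10] T. Wolf, J. Fadili, J. Guo, and R. Y. He, "Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers," arXiv:2607.29525.

[11] P. Hand and V. Voroninski, "Global guarantees for enforcing deep generative priors by empirical risk," arXiv:1705.07576.

[12] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NeurIPS*, 2014.

[13] V. Papyan, J. Sulam, and M. Elad, "Working locally thinking globally: Theoretical guarantees for convolutional sparse coding," arXiv:1707.06066.

[14] D. Zoran and Y. Weiss, "From learning models of natural image patches to whole image restoration," *ICCV*, 2011.

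[15] S. Hurault, A. Leclaire, and N. Papadakis, "Gradient step denoiser for convergent plug-and-play," *ICLR*, 2022.

[16] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[17] C. Olsson, M. Carlsson, F. Andersson, and V. Larsson, "Non-convex rank/sparsity regularization and local minima," arXiv:1703.07171.

[18] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[19] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, 2021.
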